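# A Critical Ridge Parameter for the Largest Root Test: Strong Factors and Heavy Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ridge-regularized largest root test of a general linear hypothesis is calibrated by a Tracy–Widom limit, which Li (2025) obtained for covariance matrices without spikes and errors with all moments. We determine how far these assumptions can be relaxed when the dimension $p$ and both degrees of freedom grow proportionally. Both answers change at one explicit value $\lambda_c$ of the ridge parameter. For $\lambda<\lambda_c$ and errors with a weak fourth moment, the limit survives any $o(p)$ factors of any strength. For $\lambda>\lambda_c$, adding one sufficiently strong factor to a regular Gaussian model makes the root asymptotically normal. Next, let the covariance be regular, the leverages asymptotically equal, and the errors have $2+\epsilon$ moments. Above $\lambda_c$, the weak fourth moment is necessary and sufficient for the limit. Below $\lambda_c$, the critical moment exponent for Li's normalization is $10/3$. In one-way MANOVA with a fixed group size, away from explicit boundary cases, the root converges to the spectral edge if and only if $t^{2+2/m}\mathbb P(|z_{11}|>t)\to0$, for an explicit integer $m$.

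## 1. Introduction

Consider the multivariate linear model
$$\mathbf Y=\mathbf B\mathbf X+\Sigma_p^{1/2}\mathbf Z$$
with $p$ responses, $n$ observations and a deterministic design $\mathbf X$. The entries $z_{ij}$ of $\mathbf Z$ are i.i.d. with mean zero and variance one. A linear hypothesis $H_0:\mathbf B\mathbf C=0$ determines two mutually orthogonal projections of $\mathbb R^n$: the hypothesis projection $P_1$, of rank $n_1$, and the residual projection $P_2$, of rank $n_2$. Put $\mathbf W_l=n_l^{-1}\mathbf YP_l\mathbf Y^T$.

Roy's test uses the largest eigenvalue of $\mathbf W_1\mathbf W_2^{-1}$. Its Tracy–Widom limit is due to Johnstone (2008) for Gaussian errors, and to Han, Pan and Zhang (2016) and Han, Pan and Yang (2018) for errors with all moments. To allow a singular $\mathbf W_2$, Li (2025) proposed
$$\ell=\ell_{\max}\{\mathbf W_1(\mathbf W_2+\lambda I_p)^{-1}\},\qquad\lambda>0,$$
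and showed that, under $H_0$,
$$p^{2/3}(\ell-\Theta_1)/\Theta_2\Longrightarrow \mathbb{TW}_1 \tag{1.1}$$
for explicit deterministic $\Theta_1,\Theta_2$. That theorem excludes spiked covariance matrices and requires all moments. Li leaves factor models open, and conjectures in Section S.10 of that paper that the moment assumption can be reduced to the weak fourth moment condition
$$t^4\,\mathbb P(|z_{11}|>t)\to0\quad(t\to\infty). \tag{1.2}$$
The sequel (Li, 2026) retains a bounded spectrum, a regular edge and all moments.

For sample covariance matrices the limits of such extensions are known. A strong spike produces an outlier with Gaussian fluctuations (Baik, Ben Arous and Péché, 2005; Paul, 2007). Condition (1.2) is necessary and sufficient at the upper edge (Ding and Yang, 2018, following Lee and Yin, 2014), and it is sufficient for canonical correlations (Yang, 2020). The lower edge is more robust. Its location needs only two moments (Tikhomirov, 2015), and Bao, Lee and Xu (2023) showed that its Tracy–Widom centering first needs a correction at tail index $10/3$. For sample correlation matrices, Li, Lin, Liu, Xie and Zhao (2026) found a staircase of critical tail exponents, indexed by collisions of large entries and governed by the aspect ratio.

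The regularized root can behave like either edge. Let $p/n_l\to\gamma_l$, and let $\mu_1,\mu_2$ be the first two moments of the limiting spectral distribution of $\Sigma_p$. The change occurs at
$$\lambda_c=\sqrt{(\gamma_1+\gamma_2)\mu_2}-\gamma_2\mu_1. \tag{1.3}$$
Under the conditions of Section 2, our results are as follows.

First, for $\lambda<\lambda_c$ and errors satisfying (1.2), every assumption on the leading eigenvalues of $\Sigma_p$ can be deleted, including boundedness. For $\lambda>\lambda_c$, one strong factor added to a regular Gaussian model rules out a Tracy–Widom limit under every deterministic normalization.

Second, consider designs with asymptotically equal leverages. If $\lambda>\lambda_c$ and the covariance is regular, (1.2) is necessary and sufficient for (1.1). If $\lambda<\lambda_c$, any moment of order above $10/3$ suffices, and an example shows that no order below $10/3$ does.

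Third, in one-way MANOVA with regular covariance and groups of fixed size, we find the exact tail condition for $\ell-\Theta_1\to0$, away from boundary cases. Its exponent takes the values $4,3,8/3,5/2,\dots$.

Section 2 gives a general limit theorem. Sections 3 and 4 treat factors and heavy tails, and Section 5 discusses limitations. Proofs are in the Supplementary Material.

## 2. Asymptotic theory under the null hypothesis

Throughout, $H_0$ holds, $\lambda>0$ is fixed and $\hat\gamma_l=p/n_l$. The letters $c,C$ denote positive constants. The following conditions are always assumed.

- **A1** (Proportional regime). $p/n$, $\hat\gamma_1$ and $\hat\gamma_2$ converge in $(0,\infty)$ as $p\to\infty$.
- **A2** (Errors). The law of $z_{11}$ does not depend on $p$, and $\mathbb E|z_{11}|^{2+\epsilon}<\infty$ for some $\epsilon>0$.
- **A3** (Bulk spectrum). $\Sigma_p\ge cI$, and the empirical spectral distribution of $\Sigma_p$ converges weakly to a compactly supported law, with moments $\mu_1,\mu_2$.

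Condition A3 allows $o(p)$ eigenvalues of $\Sigma_p$ to be arbitrarily large.

### 2.1. Preliminary results

Put $A=\lambda\Sigma_p^{-1}$. For $h<\ell_{\min}(A)$, define
$$\mathcal H_j(h)=\frac1p\operatorname{tr}(A-h)^{-j},\qquad y(h)=\frac1{1+\hat\gamma_2\mathcal H_1(h)},\qquad x(h)=h+y(h).$$
On $\{h:x(h)>0\}$, let $\theta(h)=1/x(h)+\hat\gamma_1\mathcal H_1(h)$.

**Lemma 2.1.**

1. The function $\theta$ is strictly convex, with a unique minimizer $h_*$. For large $p$, $x(h_*)\ge c$ and $x'(h_*)\ge c$.
2. If $\lambda<\lambda_c$, then $\limsup h_*<0$.
3. If $\lambda>\lambda_c$ and $\sup_p\|\Sigma_p\|<\infty$, then $\liminf h_*>0$.
4. The *gap condition*
$$\liminf\{\ell_{\min}(A)-h_*\}>0 \tag{2.1}$$
holds in each of three cases: $\lambda<\lambda_c$; $x'$ has a zero below $\ell_{\min}(A)-c$; or the largest eigenvalue of $\Sigma_p$ has multiplicity at least $cp$.

Set $\beta=x(h_*)$ and $y_*=y(h_*)$. Near $\beta$, let $s=\mathcal H_1\circ x^{-1}$, using the inverse through $h_*$. Define
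$$\Theta_1=\theta(h_*),\qquad \Theta_2^3=\hat\gamma_1^2\{\hat\gamma_1s''(\beta)/2+\beta^{-3}\}.$$
These are the constants of Li (2025, Theorems 2.2 and 3.1). They are computed from the whole spectrum of $\Sigma_p$, including any factors.

**Definition 2.1.** The sequence $\Sigma_p$ is *regular* if it is bounded and satisfies (2.1). The design is *balanced* if $\max_j|(P_l)_{jj}-n_l/n|\to0$ for $l=1,2$.

By Lemma 2.1(4), Li's Conditions C3–C6 imply regularity. The design enters through the $n\times n$ matrix
$$\mathcal M=\hat\gamma_1\beta P_1-\hat\gamma_2y_*P_2.$$
Since $\beta-y_*=h_*$, a balanced design satisfies
$$\max_j|\mathcal M_{jj}-(p/n)h_*|\to0. \tag{2.2}$$
Thus the sign of $h_*$ controls both (2.1) and the sign of $\mathcal M_{jj}$. This is why factors and heavy tails share the same critical value.

### 2.2. Asymptotic Tracy–Widom distribution

**Theorem 2.1.** Assume A1–A3 and (2.1). Then (1.1) holds in either of the following cases.

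(a) Condition (1.2) holds.

(b) $\mathbb E|z_{11}|^\alpha<\infty$ for some $\alpha>10/3$, and $\limsup\max_j\mathcal M_{jj}<0$.

The proof has three steps.

**Step 1.** For Gaussian errors we condition on $\mathbf W_2$, as Li does, and apply Lee and Schnelli (2016) and Knowles and Yin (2017). Gordon's inequality verifies their hypothesis from (2.1).

**Step 2.** We compare truncated errors with Gaussian errors at a real spectral parameter beyond the largest root. There the resolvent is bounded below, and a smooth cutoff enforces all the bounds that the comparison needs. No local law for non-Gaussian matrices is required. This step combines the Bernoulli interpolation of Knowles and Yin (2017) with cutoffs in the spirit of Tao and Vu (2010) and the barrier idea of Batson, Spielman and Srivastava (2012).

**Step 3.** We restore the $o(p^{1/3})$ large entries. In case (b), completing a square shows that they cannot raise the root on the Tracy–Widom scale, whatever their size. The opposite bound uses row deletion, as in Bao, Lee and Xu (2023).

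## 3. Factor models

**Theorem 3.1.** Assume A1–A3.

(i) Let $\lambda<\lambda_c$. Then (1.1) holds with no further condition on $\Sigma_p$, provided that either (1.2) holds, or the design is balanced and $\mathbb E|z_{11}|^\alpha<\infty$ for some $\alpha>10/3$.

(ii) Let $\lambda>\lambda_c$, let $\Sigma_p$ be regular, and let the errors be Gaussian. Append one independent Gaussian response that satisfies $H_0$ and has variance $\sigma_p$, where $\liminf\sigma_ph_*/\lambda>1$. Then the new largest root $\ell^+$ satisfies
$$\sqrt p\,(\ell^+-\tau_p)/\omega_p\Longrightarrow N(0,1)$$
for deterministic $\tau_p,\omega_p$ with $\liminf(\tau_p-\Theta_1)>0$ and $c\le\omega_p\le C$.

By Lemma 2.1(3), a sufficiently large constant $\sigma_p$ is allowed in (ii). The enlarged model still satisfies A3 with the same $\lambda_c$. By convergence of types, no deterministic normalization of $\ell^+$ has a Tracy–Widom limit.

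**Remark 3.1.** Since $\mu_2\ge\mu_1^2$, we have $\lambda_c\ge\mu_1(\sqrt{\gamma_1+\gamma_2}-\gamma_2)$. The range in (i) is therefore nonempty whenever $\gamma_2^2<\gamma_1+\gamma_2$. This includes all $\gamma_2\le1$ and some models with $p>n$. If $\lambda_c\le0$, every ridge parameter falls under (ii).

## 4. Heavy-tailed errors

### 4.1. Balanced designs

**Theorem 4.1.** Assume A1–A3 and a balanced design.

(i) Let $\lambda>\lambda_c$ and let $\Sigma_p$ be regular. Then (1.1) holds if and only if (1.2) holds. If (1.2) fails, then $\limsup\mathbb P(\ell>\Theta_1+\delta)>0$ for some $\delta>0$.

(ii) Let $\lambda<\lambda_c$. Then (1.1) holds if $\mathbb E|z_{11}|^\alpha<\infty$ for some $\alpha>10/3$. For every $\alpha\in(2,10/3)$, there is a symmetric law with $\mathbb E|z_{11}|^\alpha<\infty$ for which $p^{2/3}(\ell-\Theta_1)\to-\infty$ in probability along a subsequence.

**Remark 4.1.** The simulations of Li (2025, Section S.4.1) use Gaussian designs, which are almost surely balanced. They include $t_4$ errors, which violate (1.2). For regular $\Sigma_p$ and standardized $t_4$ errors, (1.1) is thus true below $\lambda_c$ and false above it. Both cases occur in that study. With $\Sigma_p=I$ and $n_2=500$, formula (1.3) gives about $1.23$ for $(p,n_1)=(250,100)$ and $0.45$ for $(1000,250)$. The fixed ridge values used there are $0.5$ and $1$.

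### 4.2. One-way MANOVA

Consider the hypothesis of equal means for $n/k$ groups of fixed size $k\ge2$. Put
$$\kappa_p=\frac{k\hat\gamma_2y_*}{\hat\gamma_1\beta+\hat\gamma_2y_*}\in(0,k).$$

**Theorem 4.2.** Assume A1–A3 and regular $\Sigma_p$. Suppose that all limit points of $\kappa_p$ lie in $(m-1,m)$ for an integer $m$. Then $\ell-\Theta_1\to0$ in probability if and only if
$$t^{2+2/m}\,\mathbb P(|z_{11}|>t)\to0\quad(t\to\infty). \tag{4.1}$$

Here $m$ is the number of grossly erroneous observations that must fall in one group to create an outlying root.

**Example 4.1.** Let $\Sigma_p=I$ and $\gamma_2=1$, so that $\gamma_1=k-1$. Write $\rho$ for a limit point of $\beta/y_*$, and $R=\{1+(k-1)\rho^2\}^{1/2}$. In the limit, the equation $\theta'(h_*)=0$ gives $y_*=1-1/R$ and
$$\lambda=(1-1/R)(R+\rho-1).$$
The right side increases from $0$ to $\infty$ with $\rho$, and $\kappa_p\to k/\{1+(k-1)\rho\}$. Hence every $m\in\{1,\dots,k\}$ occurs. For $k=3$ the exponents are as follows.

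| Ridge parameter | $\lambda>\sqrt3-1$ | $0.0177\ldots<\lambda<\sqrt3-1$ | $0<\lambda<0.0177\ldots$ |
|---|---|---|---|
| Exponent in (4.1) | $4$ | $3$ | $8/3$ |

## 5. Discussion

The ridge parameter affects the validity of the test as well as its power. For $\Sigma_p=I$, Li's numerical study favors large $\lambda$, whereas the robustness established here requires $\lambda<\lambda_c$.

Our results concern deterministic normalizations, and we do not analyze estimators of $\Theta_1$ and $\Theta_2$. The boundary cases $\lambda=\lambda_c$, $\alpha=10/3$ and integer limits of $\kappa_p$ are not covered. The example in Theorem 4.1(ii) defeats the centering $\Theta_1$, but does not exclude a corrected centering. Theorem 4.2 concerns the location of the root only. Its fluctuations for tail indices between $2+2/m$ and $10/3$ remain open.

# Supplementary Material

## S.1. Basic definitions and identities

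An event has *high probability* if its complement has probability $O(p^{-D})$ for every $D$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le p^\epsilon Y$ with high probability for every $\epsilon>0$.

*Proof of Lemma 2.1.* Differentiation and the Cauchy–Schwarz inequality give
$$x'=1-\hat\gamma_2y^2\mathcal H_2,\qquad x''=-2\hat\gamma_2y^3\{\mathcal H_3+\hat\gamma_2(\mathcal H_1\mathcal H_3-\mathcal H_2^2)\}<0.$$
So $\{x>0\}$ is an interval containing $0$. On it, $\theta$ is strictly convex and diverges at both ends. Also
$$x^2\theta'=\mathcal H_2\cdot(\hat\gamma_1x^2+\hat\gamma_2y^2)-1.$$

For fixed $h<0$, A3 makes $\mathcal H_j(h)$ converge. Let $p\to\infty$ and then $h\uparrow0$. Then $x(h)\to\lambda/(\lambda+\gamma_2\mu_1)$, and the right side above tends to
$$\frac{(\gamma_1+\gamma_2)\mu_2}{(\lambda+\gamma_2\mu_1)^2}-1,$$
which has the sign of $\lambda_c-\lambda$. This proves (2). It also gives $\Theta_1\le C$, hence $\beta\ge c$. For bounded $\Sigma_p$, the same argument with $h\downarrow0$ proves (3).

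At the minimizer, $x'(h_*)=\hat\gamma_1\beta^2\mathcal H_2(h_*)$. Since $h_*>-1$ and $\|A\|\le C$, this is at least $c$, proving (1).

The first case of (4) follows from (2), and the second from concavity of $x$. In the third case, $c\{\ell_{\min}(A)-h_*\}^{-2}\le\mathcal H_2(h_*)\le1/(\hat\gamma_1\beta^2)\le C$. ∎

From now on, (2.1) holds. Then $\beta,y_*,\Theta_1,\Theta_2$ lie between positive constants, and
$$M=\operatorname{diag}\{(A-h_*)^{-1},\mathcal M\}$$
is bounded, with first block at least $cI$. In matrices of size $p+n$, the index $i$ denotes a response, $j$ an observation, and $a$ either. The subscript $(22)$ denotes the observation block.

Let $O_l$ be an orthonormal basis matrix for the range of $P_l$. Put
$$V=\mathbf Z/\sqrt p,\quad U_l=\hat\gamma_l^{1/2}O_l,\quad X_l=VU_l,\quad K=A+X_2X_2^T,\quad \tilde F=X_1^TK^{-1}X_1.$$
Write $\ell_1\ge\ell_2\ge\cdots$ for the eigenvalues of $\tilde F$. Then
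$$\ell=\ell(V)=\ell_1=\max_{u\ne0}\frac{|X_1^Tu|^2}{u^TKu}. \tag{S.1}$$
Let $D_\zeta=\hat\gamma_1P_1/\zeta-\hat\gamma_2P_2$ and $H_\zeta=A-VD_\zeta V^T$. For $t>0$, we have $\ell<t$ if and only if $H_t>0$.

Using the linearization of Han, Pan and Yang (2018) and Li (2025), define
$$\mathbf L_\zeta=\begin{pmatrix}A&-X_1&-X_2\\-X_1^T&\zeta I&0\\-X_2^T&0&-I\end{pmatrix},\quad \mathbf J=\operatorname{diag}(I_p,[U_1,U_2]),\quad G_\zeta=\mathbf J\mathbf L_\zeta^{-1}\mathbf J^T.$$
Schur complements give
$$G_\zeta=\operatorname{diag}(0,D_\zeta)+[I,VD_\zeta]^TH_\zeta^{-1}[I,VD_\zeta], \tag{S.2}$$
$$G_\zeta=G_\infty+N^T(\zeta-\tilde F)^{-1}N,\qquad O_1^T(G_\zeta)_{(22)}O_1=\hat\gamma_1(\zeta-\tilde F)^{-1}. \tag{S.3}$$
Here $G_\infty$ and $N$ are real and free of $\zeta$. They are bounded when $\|V\|$ and $\|K^{-1}\|$ are bounded. The resolvent identity reads
$$G(V+E)-G(V)=G(V+E)\tilde E\,G(V),\qquad \tilde E=\begin{pmatrix}0&E\\E^T&0\end{pmatrix}. \tag{S.4}$$

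Deleting the responses in a set $I$ means restricting (S.1) to vectors that vanish on $I$. Call the resulting root $\ell^{(I)}$. For $t>\ell$, the resulting resolvent is
$$G^{(I)}=G-G_{\cdot I}G_{II}^{-1}G_{I\cdot}. \tag{S.5}$$

**Lemma S.1.** Let $\ell(V)<t$ and $G=G_t(V)$. Let $E$ be supported on $I\times J$, and put $S=I\cup J$.

(a) If $G_{JJ}<0$, then $\ell(V+E)<t$.

(b) If $\|E\|\,\|G_{SS}\|<1$, then $\ell(V+E)<t$.

(c) $\ell(V+E)\ge\ell^{(I)}(V)\ge\ell_{|I|+1}(V)$.

(d) Suppose $\|\Sigma_p\|\le C$ and $c\le t\le C$. If $\ell(V)\le t-\delta$, then $\|G\|\le C/\delta$. Moreover $\ell(V+E)\le\ell(V)+C\|E\|$ when $\|E\|$ is small. These constants do not depend on $\|V\|$.

*Proof.* For $u\ne0$, the vector $v=E^Tu$ is supported on $J$. By (S.2),
$$u^TH_t(V+E)u=|H_t^{1/2}u-H_t^{-1/2}VD_tv|^2-v^TG_{(22)}v,$$
where the matrices on the right are evaluated at $V$. This is positive under the hypothesis of (a).

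For (b), $\det H_t(V+\vartheta E)/\det H_t(V)=\det(I-\vartheta\tilde EG)\neq0$ for $0\le\vartheta\le1$. Part (c) follows from (S.1) and the Courant–Fischer theorem.

For (d), use $H_t\ge(\delta/t)K$ and $I+VD_t^2V^T\le CK$ in (S.2). Finally, adding $E$ changes the square roots of the numerator and denominator in (S.1) by at most $C\|E\||u|\le C\|E\|(u^TKu)^{1/2}$. ∎

## S.2. Step 1: Gaussian errors

In this section $X_1$ and $X_2$ are independent, with i.i.d. $N(0,1/n_l)$ entries. We use the following published results.

**Theorem S.1.** Let $K$ be deterministic, with $cI\le K\le CI$. Let $\hat\beta$ minimize $f_K(\xi)=\xi^{-1}+n_1^{-1}\operatorname{tr}(K-\xi)^{-1}$ on $(0,\ell_{\min}(K))$. Put $\hat\Theta=f_K(\hat\beta)$, and assume $\ell_{\min}(K)-\hat\beta\ge c$.

(a) (Lee and Schnelli, 2016.) $n_1^{2/3}\{f_K''(\hat\beta)/2\}^{-1/3}(\|X_1^TK^{-1}X_1\|-\hat\Theta)\Rightarrow\mathbb{TW}_1$.

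(b) (Knowles and Yin, 2017, Theorem 3.14.) Let $\xi_\zeta$ solve $f_K(\xi)=\zeta$ in the lower half-plane. There is $c_0>0$ such that, uniformly in deterministic unit $w$ and in $\zeta=t+\mathrm i\eta$ with $|t-\hat\Theta|\le c_0$ and $p^{-2/3}\le\eta\le c_0$,
$$w^T\left\{\begin{pmatrix}K&-X_1\\-X_1^T&\zeta\end{pmatrix}^{-1}-\begin{pmatrix}(K-\xi_\zeta)^{-1}&0\\0&\xi_\zeta I\end{pmatrix}\right\}w\prec\sqrt{\frac{|\Im\xi_\zeta|}{p\eta}}+\frac1{p\eta}.$$

The function $f_K$ is analytic and bounded in a disc of fixed radius about $\hat\beta$, and $f_K''(\hat\beta)\ge c$. Local inversion shows that the limiting density is positive on an interval of fixed length below $\hat\Theta$. This is the separation from other edges that Knowles and Yin require. Local inversion also gives
$$|\xi_\zeta-\hat\beta|\le C|\zeta-\hat\Theta|^{1/2},\qquad|\Im\xi_{\hat\Theta+\mathrm i\eta}|\ge c\sqrt\eta. \tag{S.6}$$

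We also use Gordon's (1988) inequality, in the form given by Thrampoulidis, Oymak and Hassibi (2015). For standard Gaussian arrays $\mathbf g,g,g'$, compact ranges of $u$ and $v$, and continuous $\psi$,
$$\mathbb P\Big(\min_u\max_v\{u^T\mathbf gv+\psi(u,v)\}<t\Big)\le2\,\mathbb P\Big(\min_u\max_v\{|v|g^Tu+|u|g'^Tv+\psi(u,v)\}\le t\Big).$$

**Lemma S.2.** Let $K=A+X_2X_2^T$ and $Q(\xi)=(K-\xi)^{-1}$. For some fixed $\delta>0$, we have $K\ge(\beta+3\delta)I$ with high probability, and
$$\sup_{|\xi-\beta|\le\delta}|p^{-1}\operatorname{tr}Q(\xi)-s(\xi)|\prec p^{-1}.$$
For bounded deterministic vectors $u_0,u_2$,
$$(u_0-X_2u_2)^TQ(\beta)(u_0-X_2u_2)=u_0^T(A-h_*)^{-1}u_0+(1-y_*)|u_2|^2+O_\prec(p^{-1/2}).$$

*Proof.* By (2.1) and Lemma 2.1, for small fixed $\delta$ there is $h_1\le\ell_{\min}(A)-c$ with $x(h_1)=\beta+4\delta$ and $x'\ge c$ on $(-\infty,h_1]$. Write $y_1=y(h_1)$. Then
$$\ell_{\min}(K)\ge\min_{|u|=1}\max_{|v|=y_1}\{u^TAu+2u^TX_2v-y_1^2\}.$$
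Write $u^TAu=h_1+u^T(A-h_1)u$ and complete the square. The comparison problem in Gordon's inequality then has value at least
$$h_1-y_1^2\,g^T(A-h_1)^{-1}g/n_2+2y_1|g'|/\sqrt{n_2}-y_1^2.$$
This concentrates exponentially around $h_1+y_1=x(h_1)$, which proves the first claim.

Let $-1\le\xi\le\beta+2\delta$. When taking expectations, replace $Q$ by $\chi_0(K)Q$. Here $\chi_0\ge0$ is smooth, compactly supported in $(\beta+5\delta/2,\infty)$, and equal to one on $[\beta+3\delta,C]$. This introduces only exponentially small errors.

Put $S_2=X_2X_2^T$. Gaussian integration by parts gives
$$\mathbb E S_2Q=\mathbb EQ-n_2^{-1}\mathbb E\{\operatorname{tr}(S_2Q)\,Q\}-n_2^{-1}\mathbb E\,QS_2Q.$$
The Poincaré inequality gives $\operatorname{Var}\operatorname{tr}(S_2Q)\le C$. Taking traces to identify the scalar factor, we get, in operator norm,
$$\mathbb ES_2Q=\bar y\,\mathbb EQ+O(p^{-1}),\qquad\bar y=(1+n_2^{-1}\mathbb E\operatorname{tr}Q)^{-1}.$$
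With $\bar h=\xi-\bar y$, it follows that $(A-\bar h)\mathbb EQ=I+O(p^{-1})$. Since $0\le\mathbb EQ\le CI$, the diagonal entries of this equation in an eigenbasis of $A$ show that $A-\bar h\ge cI$. Therefore
$$\mathbb EQ=(A-\bar h)^{-1}+O(p^{-1}),\qquad x(\bar h)=\xi+O(p^{-1}).$$

The function $\bar h$ is continuous in $\xi$. It is below $h_1$ at $\xi=-1$, and the last equation prevents it from equalling $h_1$. So $\bar h=x^{-1}(\xi)+O(p^{-1})$ on the increasing branch of $x$.

This identifies the means of $\operatorname{tr}Q$ and $u_0^TQu_0$. Sign symmetry gives $\mathbb EQX_2=0$. Right orthogonal invariance gives $\mathbb EX_2^TQX_2=\{1-\bar y+O(p^{-1})\}I$. On $\{K\ge(\beta+3\delta)I,\ \|X_2\|\le C\}$, the quadratic form in the lemma and $p^{-1/2}\operatorname{tr}Q$ are $C$-Lipschitz in $X_2$. Gaussian concentration for Lipschitz extensions, together with a net in $\xi$, completes the proof. ∎

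**Proposition S.1.** For Gaussian errors, the following statements hold.

(i) The limit (1.1) holds.

(ii) There are constants $c,C$ with the following property. Fix $\epsilon>0$ and put $e_t=C\sqrt{t-\Theta_1}+p^{-1/3+\epsilon}$. Uniformly in $t\in[\Theta_1,\Theta_1+c]$ and deterministic unit $u$, with high probability,
$$\ell\le t-p^{-2/3}\quad\Longrightarrow\quad|u^T(G_t-M)u|\le e_t,\quad\|G_t\|_F^2\le p^{5/3}e_t.$$

(iii) If $q=o(p)$, then $\ell_q-\Theta_1\to0$ in probability.

*Proof.* Put $f(\xi)=1/\xi+\hat\gamma_1s(\xi)$. By Lemma S.2, $f_K-f\prec p^{-1}$ near $\beta$. Both functions are uniformly strictly convex there, with bounded third derivatives. Hence $\hat\Theta-\Theta_1\prec p^{-1}$, $\hat\beta-\beta\prec p^{-1/2}$, and $f_K''(\hat\beta)-f''(\beta)\to0$ in probability. Theorem S.1(a), applied conditionally on $X_2$, gives (i).

Write $u=(u_0,u')$ and $u_l=U_l^Tu'$. Eliminating the last block of $\mathbf L_\zeta$ gives
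$$u^TG_\zeta u=-|u_2|^2+w^T\begin{pmatrix}K&-X_1\\-X_1^T&\zeta\end{pmatrix}^{-1}w,\qquad w=(u_0-X_2u_2,\;u_1).$$
At $\zeta=t+\mathrm ip^{-2/3}$, Theorem S.1(b), (S.6) and Lemma S.2 bound $|u^T(G_\zeta-M)u|$ by a quantity of the form $e_t$. Because $M$ is real, the same bound holds for $|\Im u^TG_\zeta u|$. For $\ell_q\le t-p^{-2/3}$,
$$\Big|\frac1{t-\ell_q}-\frac1{\zeta-\ell_q}\Big|\le\sqrt2\,\Big|\Im\frac1{\zeta-\ell_q}\Big|,\qquad\frac1{(t-\ell_q)^2}\le2p^{2/3}\Big|\Im\frac1{\zeta-\ell_q}\Big|.$$
Substitution in (S.3) proves (ii), after adjusting $C$ and $\epsilon$.

For (iii), fix $\delta>0$ and take $\zeta=\hat\Theta+\mathrm i\eta$ with $\eta$ small and fixed. Theorem S.1(b) and (S.6) give $|\Im\, n_1^{-1}\operatorname{tr}(\zeta-\tilde F)^{-1}|\ge c\sqrt\eta$ with high probability. If $\ell_q<\hat\Theta-\delta$, the same quantity is at most $\eta/\delta^2+o(1)$. These bounds are incompatible for small $\eta$. The upper bound on $\ell_q$ follows from (i). ∎

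## S.3. Step 2: Comparison at a real spectral parameter

Fix a small $\phi>0$. Call a law on $[-p^{-\phi},p^{-\phi}]$ *admissible* if
$$|\mathbb Ew|+|\mathbb Ew^2-p^{-1}|+\mathbb Ew^4\le p^{-5/3-\phi}.$$
By Cauchy–Schwarz, such a law has $\mathbb E|w|^3\le Cp^{-4/3-\phi/2}$. Conditioning $N(0,1/p)$ on the interval gives an admissible law. This changes the law of the Gaussian matrix by $o(1)$ in total variation.

Let $d_1,d_2\in\mathbb R^{p+n}$ be the restrictions of the diagonal of $M$ to the two blocks. Let $\mathcal U$ list the coordinate vectors, $d_1/\sqrt p$ and $d_2/\sqrt p$. Write $X_{uv}=u^TXv$, and define the norm
$$\mathcal N(X)=\max\Big\{p^{-2/3}\|X\|_F,\ \ p^{-1/3}\Big(\sum_aX_{aa}^2\Big)^{1/2},\ \ \max_{u\in\mathcal U}|X_{uu}|\Big\}.$$
Let $\mathcal E_t(L)=\{\ell<t,\ \mathcal N(G_t-M)\le L\}$. Under $\mathbb P_\nu$, the entries of $V$ are i.i.d. with law $\nu$.

**Proposition S.2.** Let $\nu,\nu'$ be admissible, and let $\epsilon>0$ be sufficiently small in terms of $\phi$. For $c\le t\le C$ and $p^\epsilon\le L\le p^{10\epsilon}$,
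$$\mathbb P_\nu\{\mathcal E_t(p^{-\epsilon}L)\}\le\mathbb P_{\nu'}\{\mathcal E_t(2L)\}+o(1).$$

*Proof.* In this proof, $X\lesssim Y$ means $|X|\le C_\epsilon p^{C\epsilon}Y$, with an absolute constant in the exponent. Put $G=G_t$, $\Delta=G-M$ and $r=\lceil1/\epsilon\rceil$. Define
$$\Gamma=\frac{\|\Delta\|_F^2}{L^2p^{4/3}}+\frac{\sum_a\Delta_{aa}^2}{L^2p^{2/3}}+\sum_{u\in\mathcal U}\Big(\frac{\Delta_{uu}}L\Big)^{2r}.$$
Write the last two terms together as $\sum_u\psi_u(G_{uu})$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Set $\Phi=\chi(\Gamma)$ on $\{\ell<t\}$, and $\Phi=0$ elsewhere. Since $\Gamma\to\infty$ at the boundary of $\{\ell<t\}$, the function $\Phi$ is smooth in $V$. For large $p$ it lies between the indicators of the two events in the proposition. It therefore suffices to show $\mathbb E_\nu\Phi-\mathbb E_{\nu'}\Phi\to0$.

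*Bounds where $\ell<t$ and $\Gamma\le C_\epsilon$.* By (S.2), $G\ge-CI$, so $|G|\le G+CI$. Write $\|v\|_G^2=v^T|G|v$. Then
$$\|G\|_F\lesssim p^{2/3},\qquad\|u\|_G\lesssim1,\qquad G_{uv}\lesssim1,\qquad(G^2)_{uu}\le\|G\|\,\|u\|_G^2\lesssim p^{2/3}$$
for $u,v\in\mathcal U$. Call a symmetric matrix $X$ *dominated* if $v^TXv'\lesssim\|v\|_G\|v'\|_G$ for all $v,v'$. The matrices $G$, $p^{-2/3}G^2$ and $Guu^TG$, for $u\in\mathcal U$, are dominated.

Define
$$\omega_u=p^{-2/3}+(\Delta_{uu}/L)^{2r-4},\qquad\Lambda=\sum_u\omega_uuu^T,\qquad\delta_a=(G\Lambda G)_{aa}.$$
Then $|\psi_u^{(l)}|\le C_\epsilon\omega_u$ for $1\le l\le4$, and $\Lambda\ge p^{-2/3}I$. Hölder's inequality gives $\sum_u(\Delta_{uu}/L)^{2r-4}\le C_\epsilon|\mathcal U|^{2/r}\lesssim1$. Thus $G\Lambda G$ is dominated, and
$$\delta_a\lesssim1,\qquad\sum_a\delta_a=\sum_u\omega_u(G^2)_{uu}\lesssim p^{2/3}. \tag{S.7}$$
The gradient of $\Gamma$ with respect to $G$ satisfies $-C_\epsilon\Lambda\le\nabla\Gamma\le C_\epsilon\Lambda$. Hence $B=G(\nabla\Gamma)G$ is dominated, and $B_{aa'}\lesssim\sqrt{\delta_a\delta_{a'}}$.

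Let $\partial=\partial/\partial V_{ij}$, and let $g_a$ be column $a$ of $G$. By (S.4),
$$\begin{aligned}\partial G&=g_ig_j^T+g_jg_i^T,\\ \partial^2G&=2(G_{jj}g_ig_i^T+G_{ii}g_jg_j^T+G_{ij}\partial G),\\ \partial^3G&=6\{(G_{ii}G_{jj}+G_{ij}^2)\partial G+2G_{ij}(G_{jj}g_ig_i^T+G_{ii}g_jg_j^T)\}.\end{aligned}$$
The fourth derivative is a combination of the same three matrices, with coefficients $\lesssim1$. So, for $1\le l\le4$,
$$p^{-2/3}\|\partial^lG\|_F\lesssim\delta_i+\delta_j,\qquad(\partial^lG)_{uu}\lesssim G_{ui}^2+G_{uj}^2\lesssim1.$$
The chain rule now gives
$$\partial^l\Phi\lesssim\delta_i+\delta_j,\qquad1\le l\le4. \tag{S.8}$$

*Changing one entry.* For $V$ with entries in $[-p^{-\phi},p^{-\phi}]$, let $f_{ij}(w)$ be the value of $\Phi$ when $V_{ij}$ is replaced by $w$. We claim that
$$\sum_{i,j}\max_{1\le l\le4}\ \sup_{|w|\le p^{-\phi}}|f_{ij}^{(l)}(w)|\lesssim p^{5/3}. \tag{S.9}$$

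Suppose that such a modified matrix $V'$ lies in the support of $\Phi$. The entries of $G(V')$ are $\lesssim1$, so Lemma S.1(b) gives $\ell(V)<t$. Summing the series from (S.4) gives
$$G(V)=G(V')+[g_i',g_j']\,T\,[g_i',g_j']^T,\qquad\|T\|\le4p^{-\phi},$$
where $g_a'$ are the columns of $G(V')$ and $T$ is $2\times2$. Since $|g_a'|\lesssim p^{1/3}$ and $u^Tg_a'\lesssim1$ for $u\in\mathcal U$, we have $\mathcal N\{G(V)-G(V')\}\le1$. Because $L^{-2r}\le p^{-2}$ and $L^{4-2r}\le p^{-2/3}$, it follows that $\Gamma(V)\le C_\epsilon$ and $\omega_u(V')\le C_\epsilon\omega_u(V)$.

The same formula shows that $g_i',g_j'$ are bounded linear combinations of $g_i,g_j$. Thus $(\delta_i+\delta_j)(V')\le C_\epsilon(\delta_i+\delta_j)(V)$. Now (S.9) follows from (S.8) at $V'$ and (S.7) at $V$.

*Cancellation at third order.* We claim that
$$\sum_{i,j}\partial^3\Phi\lesssim p^{4/3}. \tag{S.10}$$
Put $\varrho_{ij}=G_{ij}^2+\delta_i\delta_j+\sum_u\omega_uG_{ui}^2G_{uj}^2$. The bounds above give $\sum_{i,j}\varrho_{ij}\lesssim p^{4/3}$.

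Let $\Gamma'',\Gamma'''$ denote derivatives with respect to $G$. Both $\Gamma''[\partial G,\partial G]$ and $\Gamma'''[\partial G,\partial G,\partial G]$ are $\lesssim\varrho_{ij}$. We have $\partial\Gamma=2B_{ij}$ and, up to errors $\lesssim\varrho_{ij}$,
$$\begin{aligned}\partial^2\Gamma&=2(G_{jj}B_{ii}+G_{ii}B_{jj}),\\ \partial^3\Gamma&=12(G_{ii}B_{ij}G_{jj}+B_{ii}G_{ij}G_{jj}+G_{ii}G_{ij}B_{jj})\\&\quad+6G_{jj}\Gamma''[\partial G,g_ig_i^T]+6G_{ii}\Gamma''[\partial G,g_jg_j^T].\end{aligned}$$
Here
$$\Gamma''[\partial G,g_ig_i^T]=4L^{-2}p^{-4/3}(G^2)_{ii}(G^2)_{ij}+2\sum_u\psi_u''G_{ui}^3G_{uj}.$$

Insert these formulas in $\partial^3\Phi=\chi'\partial^3\Gamma+3\chi''\partial\Gamma\,\partial^2\Gamma+\chi'''(\partial\Gamma)^3$. Apart from errors $\lesssim\varrho_{ij}$, every term has one of the forms
$$X_{ii}X'_{ij}X''_{jj}\ \text{ with }X,X',X''\in\{G,B,p^{-2/3}G^2\},\qquad\text{or}\qquad G_{jj}\sum_u\psi_u''G_{ui}^3G_{uj},$$
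possibly with $i$ and $j$ exchanged. The coefficients are bounded and do not depend on $(i,j)$.

Let $v$ be the restriction of the diagonal of $X$ to either block. Then $\|v\|_G\lesssim p^{2/3}$. Indeed, for $X\neq G$, (S.7) gives $|v|^2\lesssim p^{2/3}$, and $\|G\|\lesssim p^{2/3}$. For $X=G$, we have $|v-d_l|^2\lesssim p^{2/3}$ and $\|d_l\|_G^2\lesssim p$.

Domination of $X'$ therefore bounds the sum of terms of the first form by $p^{4/3}$. For the second form, let $v$ be the diagonal of $G$ on the observation block. The sum is
$$\sum_u\psi_u''\Big(\sum_iG_{ui}^3\Big)u^TGv\lesssim p^{2/3}\sum_u\omega_u(G^2)_{uu}\lesssim p^{4/3}.$$
This proves (S.10).

*Interpolation.* Give the entries the law $\vartheta\nu+(1-\vartheta)\nu'$. Then
$$\frac{d}{d\vartheta}\mathbb E\Phi=\sum_{i,j}\mathbb E\int f_{ij}\,d(\nu-\nu'). \tag{S.11}$$
Expand $f_{ij}$ at zero to third order. By (S.9), the linear, quadratic and remainder terms contribute $\lesssim p^{-\phi}$.

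In the cubic term, replace $f_{ij}'''(0)$ by $f_{ij}'''(V_{ij})$. The function $f_{ij}$ is independent of $V_{ij}$, and $\mathbb E|V_{ij}|\le Cp^{-1/2}$. The replacement thus costs $\lesssim p^{-4/3-1/2+5/3}=p^{-1/6}$. By (S.10), the resulting cubic term is $\lesssim p^{-\phi/2}$. All these errors tend to zero for small $\epsilon$. ∎

**Corollary S.1.** Let the entries of $V$ have an admissible law, and put $\eta=p^{-2/3-\epsilon}$. Then (1.1) holds. Moreover, $\mathcal N(G_{\ell+\eta}-M)\le p^{5\epsilon}$ with probability tending to one.

*Proof.* Put $t_l=\Theta_1+lp^{-2/3+\epsilon}$ for $l=1,2$. By Proposition S.1, $\mathcal E_{t_l}(p^\epsilon)$ has Gaussian probability tending to one. By Proposition S.2, both events $\mathcal E_{t_l}(2p^{2\epsilon})$ have probability tending to one under every admissible law.

Work on these two events. Suppose that $|t-\Theta_1|\le p^{-2/3+\epsilon}$ and $\ell\le t-\eta$. By (S.3),
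$$0\le G_t-G_{t_1}\le\frac{t_1-t}{t_2-t_1}\cdot\frac{t_2-\ell}{t-\ell}\,(G_{t_1}-G_{t_2})\le8p^{2\epsilon}(G_{t_1}-G_{t_2}).$$
The norm $\mathcal N$ is monotone on positive semidefinite matrices. Hence $\mathcal E_t(p^{5\epsilon})$ holds for all such $t$ simultaneously.

Proposition S.2 now gives $\mathbb P_\nu(\ell\le t-\eta)\le\mathbb P_{\nu'}(\ell<t)+o(1)$ for any two admissible laws. Taking the truncated Gaussian law in each role proves (1.1). Taking $t=\ell+\eta$ proves the last claim. ∎

## S.4. Step 3: Proof of Theorem 2.1

**Proposition S.3.** Let the entries of $V$ be i.i.d. with law $(1-\pi)\nu+\pi\nu_1$. Suppose that $\nu$ is admissible and $\pi\le p^{-5/3-\phi}$; the law $\nu_1$ is arbitrary and may depend on $p$. Then (1.1) holds if either $\limsup\max_j\mathcal M_{jj}<0$, or $\max_{i,j}|V_{ij}|\to0$ in probability.

*Proof.* Construct $V$ from a matrix $V^s$ with entry law $\nu$ by redrawing each entry from $\nu_1$, independently with probability $\pi$. Let $I$ and $J$ be the affected rows and columns, and put $S=I\cup J$ and $E=V-V^s$. The set $S$ is independent of $V^s$. A given index lies in $S$ with probability at most $Cp^{-2/3-\phi}$. Two distinct indices both do so with probability at most $Cp^{-4/3-\phi}$.

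Put $t=\ell(V^s)+\eta$ and $G=G_t(V^s)$, and take $10\epsilon<\phi$. On the event of Corollary S.1,
$$\mathbb E\big[\|G_{SS}-\operatorname{diag}(M_{aa})_{a\in S}\|_F^2\,\big|\,V^s\big]\le Cp^{-\phi+10\epsilon}\to0.$$

In the first case, $G_{JJ}<0$ with probability tending to one. Lemma S.1(a) then gives $\ell(V)<t$.

In the second case, two redrawn entries share a row or column with probability $O(p^3\pi^2)=o(1)$. So $\|E\|=o_P(1)$, and Lemma S.1(b) gives the same conclusion.

For the lower bound, $G_{II}\ge cI$ with probability tending to one. By (S.5),
$$\|G-G^{(I)}\|\le C\sum_{i\in I}(G^2)_{ii}=O_P(p^{2/3-\phi+10\epsilon})=o_P(\eta^{-1}).$$
Apply the second identity of (S.3) to both models. It gives $(t-\ell^{(I)})^{-1}\ge(2\eta)^{-1}$ with probability tending to one. By Lemma S.1(c), $\ell(V)\ge\ell(V^s)-\eta$.

Thus $\ell(V)-\ell(V^s)=o_P(p^{-2/3})$, and Corollary S.1 applies. ∎

*Proof of Theorem 2.1.* In both cases, $\mathbb E|z_{11}|^\alpha<\infty$ for some $\alpha\in(10/3,4)$. Let $\nu$ be the law of $V_{11}$ conditional on $|V_{11}|\le p^{-\phi}$, and let $\pi=\mathbb P(|V_{11}|>p^{-\phi})$. Markov's inequality bounds $\pi$, and each of the three terms in the definition of admissibility, by $Cp^{-\alpha/2+4\phi}$. Choose $5\phi<\alpha/2-5/3$ and apply Proposition S.3. In case (a), (1.2) gives $\max|V_{ij}|\to0$ in probability. ∎

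## S.5. Proof of Theorem 3.1

Part (i) follows from Lemma 2.1, (2.2) and Theorem 2.1.

For (ii), let $v\sim N(0,I_n/p)$ be the new row of $V$, and put $a_p=\lambda/\sigma_p$. Then $0<a_p\le h_*-c$ for large $p$. Taking a Schur complement,
$$\ell^+<t\iff\ell<t\ \text{ and }\ g(t):=v^T(G_t)_{(22)}v<a_p.$$

We first locate $\ell^+$. Since $p^{-1}\operatorname{tr}\mathcal M=h_*$, Proposition S.1 gives $g(\Theta_1+2\delta)\ge h_*-C\sqrt\delta-o_P(1)$. For small fixed $\delta$, this exceeds $a_p$. Also,
$$(G_\infty)_{(22)}=-U_2(I+X_2^TA^{-1}X_2)^{-1}U_2^T\le-cP_2$$
with high probability. By (S.3), $g(t)<0$ for large fixed $t$, with probability tending to one. Hence a median $\tau_p$ of $\ell^+$ lies in $[\Theta_1+2\delta,C]$ for large $p$.

Work on $\{\ell\le\Theta_1+\delta\}$. By Lemma S.1(d) and the identity $\partial_tG=-G\operatorname{diag}(0,P_1/\hat\gamma_1)G$, the matrix $G_t$ and its first two $t$-derivatives are bounded near $\tau_p$. Consider, at $t=\tau_p$, the three traces
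$$p^{-1}\operatorname{tr}G_{(22)},\qquad p^{-1}\operatorname{tr}\{(G_{(22)})^2\},\qquad-p^{-1}\operatorname{tr}\partial_tG_{(22)}.$$
By (S.4), they are $Cp^{-1/2}$-Lipschitz in $V$ on this set. So they equal deterministic numbers $b_1,b_2,b_3$ up to $O_P(p^{-1})$. By (S.3), $b_2$ and $b_3$ lie between positive constants.

The central limit theorem for Gaussian quadratic forms, applied conditionally on $V$, now gives, for fixed real $\xi$,
$$\mathbb P(\ell^+<\tau_p+\xi/\sqrt p)=\mathbb P\Big\{N(0,1)<\frac{\sqrt p(a_p-b_1)+b_3\xi}{\sqrt{2b_2}}\Big\}+o(1).$$
Since $\tau_p$ is a median, $\sqrt p(a_p-b_1)\to0$. Take $\omega_p=\sqrt{2b_2}/b_3$. ∎

## S.6. Proof of Theorems 4.1 and 4.2

### S.6.1. The example below exponent 10/3

Fix $\alpha\in(2,10/3)$ and a small $\epsilon_0\in(0,0.1)$. Let $p_1$ be a large integer, and put
$$p_{q+1}=p_q^{10},\qquad b_q=p_q^{1/2+\epsilon_0},\qquad\pi_q=p_q^{-5/3-\epsilon_0}.$$
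Let $z_{11}$ be symmetric, with $\mathbb P(|z_{11}|=b_q)=\pi_q$ for $q\ge1$. Place the remaining mass at $\pm b_0$, where $b_0$ makes the variance one. For small $\epsilon_0$ we have $\sum_q\pi_qb_q^\alpha<\infty$.

Take $p=p_q$. Conditional on $|z_{11}|<b_q$, the error is bounded by $p^{0.06}$ and has variance
$$\varsigma^2=1-\{1+o(1)\}p^{-2/3+\epsilon_0}.$$
Thus $V/\varsigma$ has an entry law of the form in Proposition S.3, for small $\phi<\epsilon_0$.

The root is unchanged when $(V,\Sigma_p)$ is replaced by $(V/\varsigma,\varsigma^2\Sigma_p)$. The new covariance satisfies A3 with the same $\lambda_c$. Lemma 2.1, (2.2) and Proposition S.3 therefore give $\ell=\Theta_1(\varsigma^2\Sigma_p)+O_P(p^{-2/3})$.

By A3, replacing $A$ by $A/\varsigma^2$ decreases $\mathcal H_1$ at the original $h_*$ by at least $c(1-\varsigma^2)$. It also increases $x$ there. Since $\Theta_1$ is the minimum of $\theta$,
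$$\Theta_1(\varsigma^2\Sigma_p)\le\Theta_1(\Sigma_p)-cp^{-2/3+\epsilon_0}.$$
Together with Theorem 3.1(i), this proves Theorem 4.1(ii). ∎

### S.6.2. Reduction to a Gaussian background

From now on, $\Sigma_p$ is regular. Let $E$ retain the entries of $V$ whose absolute value exceeds $p^{-\phi}$. By A2, for small $\phi$ an entry is retained with probability at most $p^{-1-\phi}$. The conditional law of the other entries satisfies
$$|\mathbb Ew|+|\mathbb Ew^2-p^{-1}|\le p^{-1-\phi},\qquad\mathbb E|w|^3\le2p^{-1-\phi}. \tag{S.12}$$
With probability tending to one, $E$ has at most $p^{1-\phi/2}$ nonzero entries, and at most $d=\lceil1/\phi\rceil$ in each row and column. Any matrix with such a support has norm at most $d$ times its largest entry.

Let $V^0$ have i.i.d. $N(0,1/p)$ entries and be independent of $E$.

**Lemma S.3.** For fixed $\delta>0$ and $c\le t\le C$,
$$\mathbb P\{\ell(V)\le t-\delta\}\le\mathbb P\{\ell(V^0+E)<t\}+o(1).$$
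The same inequality holds with $V$ and $V^0+E$ exchanged.

*Proof.* We can couple $V$ with $V^s+E$ so that their difference has norm $o_P(1)$, where $V^s$ is independent of $E$ and has the conditional entry law. By Lemma S.1(d), it suffices to compare $V^s+E$ with its truncated Gaussian analogue, uniformly in deterministic $E$.

Fix an integer $r>3/\phi$. Define $\Phi$ as in Section S.3, now with $\Gamma=p^{-2}\operatorname{tr}G_t^{2r}$ evaluated at the shifted matrix. By Lemma S.1(d), $\Phi=1$ when the root is at most $t-\delta$ and $p$ is large.

On the support of $\Phi$ we have $\|G\|\le2p^{1/r}$. By (S.4), moving one entry by at most $2p^{-\phi}$ keeps $\ell<t$ and $\|G\|\le4p^{1/r}$.

Put $\delta_{ij}=p^{-2}\{(G^{2r})_{ii}+(G^{2r})_{jj}\}\le\Gamma$. For $a,a'\in\{i,j\}$ and $1\le q\le2r+l$, the Cauchy–Schwarz and Jensen inequalities give
$$|(G^q)_{aa'}|\le(p^2\delta_{ij}\|G\|^l)^{q/(2r+l)}.$$
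The derivative $\partial^l\operatorname{tr}G^{2r}$ is a sum of products of such entries, of total degree $2r+l$. The same is true of $\partial(G^{2r})_{aa}$, with $l=1$. Hence
$$|\partial^l\Gamma|\le C\|G\|^l\delta_{ij},\qquad|\partial\delta_{ij}|\le C\|G\|\delta_{ij}.$$

By Gronwall's inequality, $\Gamma$ and $\delta_{ij}$ change by bounded factors when one entry moves as above. Since $\sum_{i,j}\delta_{ij}\le Cp\Gamma$, we obtain
$$\sum_{i,j}\max_{1\le l\le3}\sup_{|w|\le p^{-\phi}}|f_{ij}^{(l)}(w)|\le Cp^{1+3/r}.$$
Expand to second order in (S.11) and use (S.12). The difference of expectations is at most $Cp^{3/r-\phi}\to0$. ∎

**Lemma S.4.** Let $t=\Theta_1+\delta$, with $\delta$ small and fixed. Uniformly over deterministic index sets with $|S|\le2p^{1-\phi/2}$, with probability tending to one,
$$\ell(V^0)\le t-\delta/2,\qquad\|\{G_t(V^0)-M\}_{SS}\|\le C\sqrt\delta.$$
Here $C$ does not depend on $\delta$.

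*Proof.* The first bound follows from Proposition S.1(i). For unit $u$, Lemma S.1(d) and (S.4) show that $u^TG_tu$ is $C_\delta$-Lipschitz in $V^0$ on $\{\ell\le t-\delta/2\}$. Take a Lipschitz extension. By Proposition S.1(ii), its median is within $C\sqrt\delta$ of $u^TMu$. It deviates from its median by more than $\sqrt\delta$ with probability at most $2e^{-c_\delta p}$. A union bound over a $1/4$-net of size $9^{|S|}$ proves the claim. ∎

### S.6.3. Necessary conditions

**Proposition S.4.** Suppose that there are at least $cp$ disjoint sets $J$ of $m$ observations with $\ell_{\max}(\mathcal M_{JJ})\ge c$. If (4.1) fails, then $\limsup\mathbb P(\ell>\Theta_1+\delta/2)>0$ for some $\delta>0$.

*Proof.* Fix a small $\delta$ and then a large $T$. Since (4.1) fails, $\mathbb P(|V_{11}|>T)\ge c_Tp^{-1-1/m}$ along a subsequence. For each of the given sets, the probability that all its columns contain an entry exceeding $T$ in absolute value is at least $c_T'/p$. By independence, some set $J$ has this property with probability bounded below.

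Choose the first such set, and one such entry at random in each of its columns. The law of $E$ is invariant under separate permutations within columns. Hence, outside an event of probability $o(1)$, the chosen entries lie in distinct rows that contain no other nonzero entry of $E$.

Take a unit vector $v$ supported on $J$ with $v^T\mathcal Mv\ge c$. There is a vector $u_1$ supported on the chosen rows such that $E^Tu_1=v$ and $|u_1|\le1/T$.

Let $I$ be the set of all nonzero rows of $E$. Evaluate $G$ and $H$ at $V^0$ and $t=\Theta_1+\delta$. Apply Lemma S.4 to $S=I\cup J$, conditionally on $E$. Since $M$ is block diagonal, (S.5) gives $v^TG^{(I)}_{(22)}v\ge c/2$.

Let $u_0$ vanish on $I$ and equal $(H_{I^cI^c})^{-1}(V^0D_tv)_{I^c}$ elsewhere. Then $|u_0|\le C_\delta$. For $u=u_0+u_1$ we have $E^Tu=v$, and
$$u^TH_t(V^0+E)u=u^THu-2u^TV^0D_tv-v^TD_tv=-v^TG^{(I)}_{(22)}v+O(C_\delta/T).$$
This is negative for large $T$, so $\ell(V^0+E)\ge t$. Lemma S.3 completes the proof. ∎

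*Proof of Theorem 4.1(i).* Sufficiency is Theorem 2.1(a). By Lemma 2.1(3) and (2.2), $\mathcal M_{jj}\ge c$ for all $j$ and large $p$. Necessity follows from Proposition S.4 with $m=1$. ∎

### S.6.4. Proof of Theorem 4.2

Let $\Pi$ be the projection that averages within groups. Then $P_1=\Pi-n^{-1}\mathbf 1\mathbf 1^T$ and $P_2=I-\Pi$. Put $b=(\hat\gamma_1\beta+\hat\gamma_2y_*)/k$.

Let $v$ be the normalized indicator of $m$ observations in one group. Then $v^T\mathcal Mv=b(m-\kappa_p)+o(1)\ge c$. Proposition S.4 shows that (4.1) is necessary.

Conversely, assume (4.1) and fix a small $\epsilon>0$. Let $E'$ retain the entries of $E$ exceeding $\epsilon$ in absolute value, and let $J$ be its set of nonzero columns. The probability that $J$ contains $m$ members of some group is at most
$$Cp\,\{p\,\mathbb P(|z_{11}|>\epsilon\sqrt p)\}^m\to0.$$
Outside this event, $\Pi_{JJ}\le\{(m-1)/k\}I$. Hence $\mathcal M_{JJ}\le b(m-1-\kappa_p)I\le-cI$.

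For every small $\delta$, Lemmas S.4 and S.1(a) now give $\ell(V^0+E')<\Theta_1+\delta$ with probability tending to one. Since $\|E-E'\|\le d\epsilon$, Lemma S.1(d) gives $\ell(V^0+E)\le\Theta_1+\delta+C\epsilon$.

Finally, $E$ has $o(p)$ nonzero rows. Lemma S.1(c) and Proposition S.1(iii) give $\ell(V^0+E)\ge\Theta_1-o_P(1)$. As $\delta$ and $\epsilon$ are arbitrary, Lemma S.3 yields $\ell-\Theta_1\to0$ in probability. ∎
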